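# Polynomially Competitive Generation of Ridge Bases for Communicating Deterministic Semi-Markov Decision Processes on Convex State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that generates basis functions for the linear program of a deterministic semi-Markov decision process, and we compare it on each instance with the best piecewise linear ridge basis. The state space is a convex body in $\mathbb R^q$, and all states communicate at cost at most $C$. Suppose that some basis with $n$ breakpoints and resolution $h$ proves a lower bound $\rho$ on the optimal average cost. With high probability the algorithm proves the bound $\rho-6\epsilon(1+\rho)$. The numbers of basis functions and subproblems it uses are polynomial in $n$, $q$, $C$, $1/\epsilon$, $\log(1/h)$ and the optimal cost. The subproblems, whose running time we do not bound, are constraint separation and a randomly perturbed search for the single ridge function of largest flow imbalance. For a class of models that contains generalized joint replenishment, the dependence on $h$ disappears. We also obtain a near-optimal policy if optimal paths return to a known state in boundedly many steps and bounded time, and the bias function is uniformly close to the span of such a basis.

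## 1 Introduction

The optimal average cost of a Markov decision process is the value of a linear program whose unknown is a function on the state space. Approximate linear programming, introduced by Schweitzer and Seidmann (1985) and analyzed by de Farias and Van Roy (2003), restricts this function to the span of a small basis. The resulting bound is only as good as the basis.

Klabjan and Adelman (2007) proposed to let an algorithm choose the basis. For deterministic semi-Markov decision processes (SMDPs) they use hat functions of linear forms of the state. In each iteration they add the hat function on which the current primal solution most violates flow balance. They prove convergence along a subsequence, provided that the generated breakpoints do not all collapse. Adelman and Klabjan (2012) show that a variant works well in generalized joint replenishment.

Convergence does not tell us whether such an algorithm can replace the modeler. It rests on density, which allows the number of basis functions to be exponential in the dimension. The relevant question is a comparison. If a modeler who knew the solution could prove a good bound with $n$ hat functions, can a rule that examines one ridge vector at a time do as well with polynomially many? The difficulty is that the modeler's functions may be useful only together, through the cancellation of very large weights.

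We answer the question affirmatively for communicating models on convex state spaces. A basis is measured by its number of breakpoints and by the logarithm of its inverse resolution. For a rational basis on a rational polytope, both are polynomial in the encoding length. We first show that flow imbalance detects every useful basis. If a small basis can cut off a primal solution by a given margin, then a single hat function has imbalance at least that margin divided by a polynomial (Theorem 2). We then give an algorithm that nearly matches all bases of a given size and resolution, using polynomially many basis functions and subproblems (Theorem 3). No Lipschitz condition is placed on the model, and no bound is assumed on the modeler's weights.

Under a stability assumption satisfied in joint replenishment, the resolution drops out and the competing bases may have arbitrary real data (Theorem 4). Under a regeneration assumption, a small basis that approximates the bias function uniformly guarantees that we find a near-optimal policy (Theorem 5). Our bounds count subproblems, which can be hard integer programs, and the exponents are not optimized. They concern a modification of the algorithm of Klabjan and Adelman (2007), not the original.

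Several other methods avoid a hand-picked basis. Bhat *et al.* (2012) use kernels, and Pakiman *et al.* (2025) use random features. Their guarantees depend on a norm of the approximating function. Mohajerin Esfahani *et al.* (2018) give explicit error bounds for a prescribed basis. Adelman *et al.* (2025) generate basis functions in revenue management, and Fathi and Lee (2026) study basis function learning. To our knowledge, none of these works bounds the effort in terms of the size of the best ridge basis for the instance. If one may search jointly over all $n$ basis functions, the halving argument of Littlestone (1988) bounds the number of separation problems. The issue here is to search over only one.

Our main tool is a quantitative counterpart of Theorem 4 of Klabjan and Adelman (2007). That theorem bounds the weights of a bounded ridge function by a constant that depends on its ridge vectors and breakpoints. We show that, with new ridge vectors, the function has an exact representation of polynomial total weight. Related questions arise for neural networks. Vardi and Shamir (2020) remove large weights in mean square approximation by increasing the depth. Shmalo (2026) treats shallow networks with unrestricted weights through their Lipschitz constants. Chen *et al.* (2021) cluster nearly identical neurons and restrict networks to random lines, and we use both ideas. Dual feasibility requires a representation that holds at every state, including the boundary. The algorithm combines this representation with the perturbed leader method of Kalai and Vempala (2005), in the binary-encoded form of Dudík *et al.* (2020).

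Section 2 reviews the linear program. Section 3 states the representation theorem and relates flow imbalance to the best basis. Section 4 shows how new functions are found. Section 5 presents the algorithm and its guarantees. The representation theorem is proved in Appendix A.

## 2 Overview of the Linear Programming Approach

We write $\operatorname{osc}u=\sup_Xu-\inf_Xu$ and $[n]=\{1,\dots,n\}$. The letter $\kappa$ denotes positive absolute constants that may change from line to line.

### 2.1 Formulation

Let $X\subseteq\mathbb R^q$ be the state space, $A(x)\ne\emptyset$ the set of actions in state $x$, and $K$ the set of state-action pairs. A pair $(x,a)$ costs $c(x,a)$, lasts $\tau(x,a)$ time units, and leads to the state $s(x,a)$. Define the reduced cost
$$\pi_{\rho,u}(x,a)=c(x,a)-\rho\tau(x,a)+u(s(x,a))-u(x).$$
The dual linear program (D) is
$$\rho^*=\sup\{\rho:\ \pi_{\rho,u}\ge0\text{ on }K\text{ for some bounded measurable }u\}.$$
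Minimizing $\pi_{\rho,u}$ over $K$ is the *separation problem*. The following assumptions hold throughout.

**Assumption A1.** *$X$ is compact and convex, and $[-q^{-2},q^{-2}]^q\subseteq X\subseteq[-1,1]^q$.*

By the theorem of John (1948), every full-dimensional convex body satisfies these inclusions in suitable affine coordinates.

**Assumption A2.** *$K$ is compact, $s$ and $\tau$ are continuous, and $c$ is lower semi-continuous. In addition, $c\ge0$, $\tau\ge0$ and $c+\tau\ge1$.*

The compactness and continuity in A2 serve only to ensure that minima are attained.

**Assumption A3.** *There is a constant $C\ge1$ such that every state can be reached from every other by a finite path of cost at most $C$.*

**Assumption A4.** *$\rho^*<\infty$.*

Up to the choice of coordinates, these conditions follow from Assumptions B1–B10 of Klabjan and Adelman (2007). Under those assumptions $\rho^*$ is the optimal long-run average cost (Adelman and Klabjan, 2005).

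The pair $(0,0)$ is feasible to (D), so $\rho^*\ge0$. Summing the constraints along the paths in A3 gives
$$\operatorname{osc}u\le C\qquad\text{whenever $(\rho,u)$ is feasible and }\rho\ge0. \tag{1}$$

### 2.2 Ridge Bases and Flows

A *ridge basis* $\mathcal B$ consists of finitely many vectors $r^j$, each with a finite set of breakpoints $b^j_i$. Its members are the functions $H^j_i(r^jx)$, where $H^j_i$ is the piecewise linear hat function with peak $1$ at $b^j_i$ and support $[b^j_{i-1},b^j_{i+1}]$. Elements of its span are *ridge functions*. Let $\rho(\mathcal B)$ be the value of (D) when $u$ is restricted to this span.

The *kinks* of $\mathcal B$ are the distinct hyperplanes $r^jx=b^j_i$ that meet the interior of $X$. Write them as the zero sets of affine functions $f_1,\dots,f_n$ with $\operatorname{osc}f_j=1$. On $X$, every function in the span has the form
$$u=\ell+\sum_{j=1}^nw_j|f_j|,\qquad \ell\text{ affine}. \tag{2}$$

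**Definition 1.** The *resolution* of $\mathcal B$, or of the representation (2), is the largest $h\le1/2$ with the following properties.

1. Each $f_j$ takes both values $h$ and $-h$ on $X$.
2. For all $j\ne k$ there is an $x\in X$ with $f_j(x)=0$ and $|f_k(x)|\ge h$.

The resolution is always positive. If $X$ is a rational polytope and $\mathcal B$ is rational, it is determined by ratios of positive optimal values of linear programs. Hence $\log(1/h)$ is polynomial in the encoding length of $X$ and $\mathcal B$.

A *flow* is a finitely supported $z\ge0$ on $K$ with $\sum\tau(x,a)z_{x,a}=1$. It need not be balanced. Its cost is $c(z)=\sum c(x,a)z_{x,a}$, and its *imbalance* on a function $v$ is
$$\Big|\sum z_{x,a}\big[v(s(x,a))-v(x)\big]\Big|.$$

A *ramp* is a function $R(rx-b)$, where $R(t)=\min\{1,\max\{0,t\}\}$. Let $g(z)$ be the supremum of the imbalance of $z$ over all ramps. A hat function is a difference of two ramps, and on a bounded set a ramp is a sum of two hat functions. Thus $g(z)$ is within a factor of two of the largest imbalance on a hat function.

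## 3 Ridge Functions

For $S\ge1$, an *$S$-atom* is a function $G\circ f$ on $X$, where $f$ is affine with $|f|\le S$ on $X$, and $G:\mathbb R\to\mathbb R$ is Lipschitz with $\|G'\|_\infty\le1$ and $\|G'\|_1\le1$. Let $\mathcal A_S$ be the closed convex hull of the $S$-atoms in the uniform norm.

This set is symmetric and invariant under adding constants, and its elements have oscillation at most $1$. Membership in $\Lambda\mathcal A_S$ bounds the variation with respect to half-spaces of Barron (1992), up to an additive constant function. The parameter $S$ records steepness.

**Theorem 1.** There is an absolute constant $\kappa_0\ge1$ with the following property. Let $u$ be as in (2), with $n\ge1$ and resolution $h$, and let $0<\delta\le1/2$. Then there is a function
$$v\in\kappa_0\,qn^4\log(2qn/\delta)\,(\operatorname{osc}u)\,\mathcal A_S,\qquad S=\kappa_0qn/\delta,$$
such that $v(x)=u(x)$ for every $x\in X$ with $\min_j|f_j(x)|\ge\delta$. If $\delta\le h$, then $v=u$ on all of $X$.

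The proof is in Appendix A. The theorem implies that a flow that is nearly balanced on each single ramp limits the bound obtainable from every small basis.

**Theorem 2.** For every flow $z$ and every ridge basis $\mathcal B$ with at most $n$ kinks and resolution $h$, where $n\geq 1$,
$$\rho(\mathcal B)\le c(z)+\kappa_0Cqn^4\log(2qn/h)\,g(z).$$

*Proof.* Let $(\rho,u)$ be feasible, with $\rho\ge0$ and $u$ in the span of $\mathcal B$. Multiplying the constraints by $z$ and summing shows that $\rho-c(z)$ is at most the imbalance of $z$ on $u$. An atom satisfies
$$G(f(x))=G(-S)+\int_{-S}^SG'(t)\,\mathbf 1\{f(x)>t\}\,dt. \tag{3}$$
On a finite set, each indicator in (3) coincides with a ramp. The imbalance of $z$ on any element of $\mathcal A_S$ is therefore at most $g(z)$. Now apply (1) and Theorem 1 with $\delta=h$. □

The logarithm in Theorem 1 cannot be removed, even for two kinks.

**Proposition 1.** Let $X=[-1,1]^2$, let $\omega=2^{-J}$ for an integer $J\ge1$, and let
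$$u(x)=\big[(x_2+\omega x_1)^+-x_2^+\big]/\omega.$$
Then $\operatorname{osc}u=2$, the resolution is at least $\omega/4$, and $u\in\Lambda\mathcal A_S$ implies $\Lambda\ge(J+1)/9$.

*Proof.* The first two assertions follow by direct calculation. Let $\nu$ be the signed measure with linear density $\pm x_1$ on the segments $x_2=\pm2^{-k}$, for $k=0,\dots,J$. Each segment has mass zero, and $\int u\,d\nu=2(J+1)/3$.

Put $\Phi(t)=(1-t^2)^+/2$. Then
$$\nu\{x_1>\alpha+\beta x_2\}=\sum_k\big[\Phi(\alpha+\beta2^{-k})-\Phi(\alpha-\beta2^{-k})\big].$$
Since $\Phi$ is $1$-Lipschitz, the terms with $|\beta|2^{-k}\le1$ contribute at most $4$ in absolute value. The remaining numbers $|\beta|2^{-k}$ are more than $1$ apart. For each sign at most two of them give a nonzero value of $\Phi$, so they contribute at most $2$.

Horizontal half-planes have mass zero. Hence every half-plane has mass at most $6$ in absolute value, and (3) gives $\int u\,d\nu\le6\Lambda$. □

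In this example the original two ridge vectors require weights of order $1/\omega$. The new ridge vectors in Theorem 1 therefore give an exponential saving.

### 3.1 Integer Ramps

Let $\mathcal D_B$ be the set of functions $\pm R(rx-b)$ for which $b$ and the entries of $r$ are integers in $[-2^B,2^B)$. Encoding the sign and these integers in binary, we write
$$\mathcal D_B=\{D_y:y\in\{0,1\}^N\},\qquad N=(q+1)(B+1)+1.$$
For $\Lambda\ge1$, let $\mathcal V=\Lambda\operatorname{conv}\mathcal D_B$.

**Lemma 1.** If $0<\epsilon\le1$ and $2^B\ge27q^3\Lambda S/\epsilon$, then every element of $\Lambda\mathcal A_S$ is, up to an additive constant, within $\epsilon$ of an element of $\mathcal V$ uniformly on $X$.

*Proof.* Let $k=\lceil8q\Lambda/\epsilon\rceil$ and consider an atom $G\circ f$. For $|t|\le S$, round the coefficients of $k(f-t)$ to the nearest integers, obtaining $f_t$. By A1 the rounded coefficients have absolute value less than $3kSq^2\le2^B$.

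The rounding error on $X$ is at most $q$. Hence $R(f_t(x))=\mathbf 1\{f(x)>t\}$ unless $|f(x)-t|\le2q/k$. Replacing the indicator in (3) by $R(f_t)$ changes the integral by at most $4q/k\le\epsilon/(2\Lambda)$, and the new integral lies in $\operatorname{conv}\mathcal D_B$. Taking convex combinations and limits completes the proof. □

## 4 Finding New Ridge Functions

Fix $\Lambda\ge1$, an integer $B\ge1$, and $\epsilon,p\in(0,1/2]$. Set
$$T=\left\lceil\Big(\frac{8\Lambda N}{\epsilon}\Big)^2\right\rceil,\qquad Q=\Big(1+\frac{16\Lambda q2^B}{\epsilon}\Big)^q,\qquad m=\left\lceil\frac{128\Lambda^2}{\epsilon^2}\log\frac{2TQ}{p}\right\rceil. \tag{4}$$

We maintain a list of pairs of states $(x_i,x_i')$ and write $\Delta_iv=v(x_i')-v(x_i)$. When the list contains $t-1<T$ pairs, we *generate* a function $v_t$ as follows. Draw $m$ independent vectors $\xi$ uniformly from $[0,2\sqrt T]^N$. For each one, solve the *imbalance problem*
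$$\max_{y\in\{0,1\}^N}\ \sum_{i<t}\Delta_iD_y+\xi y. \tag{5}$$
If $y^1,\dots,y^m$ are the maximizers, set $v_t=(\Lambda/m)\sum_lD_{y^l}$.

Problem (5) searches for one ridge vector and one offset. Without the term $\xi y$, it finds the integer ramp on which the listed transitions are most out of balance. For each choice of sign it is a mixed integer linear program with $O(N+T)$ variables, because $rx_i-b$ and $rx_i'-b$ are linear in $y$ and $R$ has three linear pieces.

**Lemma 2.** Let each pair $(x_t,x_t')$ be chosen after $v_t$ is known. There is an event $\mathcal E$ of probability at least $1-p$ on which, if the list reaches length $T$,
$$\sum_{t=1}^T(\Delta_t\bar u-\Delta_tv_t)\le\epsilon T\qquad\text{for every }\bar u\in\mathcal V. \tag{6}$$

*Proof.* We follow the perturbed leader analysis. Fix any list of $T$ pairs. For $t\le T+1$ let $y_t(\xi)$ maximize (5). It is unique for almost every $\xi$. Put $\gamma_t(y)=\Delta_tD_y\in[-1,1]$. Induction on the number of terms gives, for every $y$,
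$$\xi y_1+\sum_{t=1}^T\gamma_t(y_{t+1})\ge\xi y+\sum_{t=1}^T\gamma_t(y).$$

Fix all coordinates of $\xi$ except the $j$th. The $j$th bit of $y_t$ is $1$ when $\xi_j$ is above a threshold and $0$ when it is below. This threshold moves by at most $2$ when $t$ increases by one. Thus $y_t\ne y_{t+1}$ with probability at most $N/\sqrt T$. Since $0\le\xi y\le2N\sqrt T$ for all $y$, we obtain
$$\sum_t\gamma_t(y)-\sum_t\mathbb E\,\gamma_t(y_t)\le4N\sqrt T.$$
With $\bar v_t=\Lambda\,\mathbb E\,D_{y_t(\xi)}$, it follows that
$$\sum_t(\Delta_t\bar u-\Delta_t\bar v_t)\le4\Lambda N\sqrt T\le\epsilon T/2\qquad\text{for every }\bar u\in\mathcal V.$$
This inequality holds for every list, including one chosen adaptively.

Given the past, $v_t$ is an average of $m$ independent functions with mean $\bar v_t$. They take values in $[-\Lambda,\Lambda]$ and are $\Lambda q2^B$-Lipschitz in the infinity norm. The cube $[-1,1]^q$ has a net of radius $\epsilon/(16\Lambda q2^B)$ with at most $Q$ points. By Hoeffding's inequality, $|v_t-\bar v_t|>\epsilon/8$ at a given point with probability at most $2\exp(-m\epsilon^2/(128\Lambda^2))$.

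Let $\mathcal E$ be the event that $\|v_t-\bar v_t\|_\infty\le\epsilon/4$ for every generated $v_t$. A union bound shows that it has probability at least $1-p$, and on it (6) holds. □

## 5 The Algorithm

The algorithm maintains a trial value $\rho$. If the current function is nearly feasible at this value, it records a solution and raises $\rho$. Otherwise it adds the most violated transition to the list.

> 1: Set $\rho=0$, record $(0,0)$, start with an empty list, and generate $v$.
> 2: **while** the list has fewer than $T$ pairs **do**
> 3: &emsp; Find $(x,a)\in K$ minimizing $\pi_{\rho,v}$.
> 4: &emsp; **if** $\pi_{\rho,v}(x,a)\ge-5\epsilon$ **then**
> 5: &emsp;&emsp; Record $\big(\frac{\rho-5\epsilon}{1+5\epsilon},\frac{v}{1+5\epsilon}\big)$ and increase $\rho$ by $\epsilon$.
> 6: &emsp; **else**
> 7: &emsp;&emsp; Append $(x,s(x,a))$. If the list has fewer than $T$ pairs, generate a new $v$.
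> 8: **end while**
> 9: Return the last recorded solution.
>
> Algorithm 1: The basis generation algorithm

**Lemma 3.** Algorithm 1 returns a feasible solution to (D) whose function is a combination of at most $m$ ramps. It solves at most $T+6(1+\rho^*)/\epsilon$ separation problems and $mT$ imbalance problems. On $\mathcal E$, the returned value is at least $(\hat\rho-6\epsilon)/(1+5\epsilon)$ for every $\hat\rho\ge0$ such that
$$\pi_{\hat\rho,\bar u}\ge-4\epsilon\ \text{ on }K\qquad\text{for some }\bar u\in\mathcal V. \tag{7}$$

*Proof.* In step 5 we have $\pi_{\rho,v}\ge-5\epsilon(c+\tau)$ on $K$, by A2. Rearranging and dividing by $1+5\epsilon$ shows that the recorded solution is feasible. Its value is thus at most $\rho^*$, so step 5 occurs at most $6(1+\rho^*)/\epsilon$ times. This gives the counts.

Suppose that (7) holds and that the final trial value is at most $\hat\rho$. At every appended transition we then have $\pi_{\rho,\bar u}\ge-4\epsilon$ and $\pi_{\rho,v_t}<-5\epsilon$. Hence $\Delta_t\bar u-\Delta_tv_t>\epsilon$ for all $t$, contradicting (6). The final trial value therefore exceeds $\hat\rho$, and the last execution of step 5 had $\rho>\hat\rho-\epsilon$. □

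For an integer $n\ge1$ and $\delta\in(0,1/2]$, choose
$$\Lambda=3\kappa_0Cqn^4\log\frac{2qn}{\delta},\qquad S=\frac{\kappa_0qn}{\delta},\qquad B=\Big\lceil\log_2\frac{27q^3\Lambda S}{\epsilon}\Big\rceil. \tag{8}$$
Up to powers of $\log(2Cqn/(\delta\epsilon p))$, the values in (4) are then
$$m=O(C^2q^3n^8/\epsilon^2),\qquad T=O(C^2q^4n^8/\epsilon^2).$$

**Theorem 3.** Run Algorithm 1 with the parameters (8). It returns a dual feasible combination of at most $m$ ramps after at most $T+6(1+\rho^*)/\epsilon$ separation problems and $mT$ imbalance problems. With probability at least $1-p$, its value is at least
$$\rho(\mathcal B)-6\epsilon\,(1+\rho(\mathcal B)) \tag{9}$$
simultaneously for all ridge bases $\mathcal B$ with at most $n$ kinks and resolution at least $\delta$.

*Proof.* Let $(\hat\rho,u)$ be feasible, with $\hat\rho\ge0$ and $u$ in the span of such a basis. By (1) and Theorem 1, $u\in\Lambda\mathcal A_S$. Lemma 1 gives $\bar u\in\mathcal V$ with $\pi_{\hat\rho,\bar u}\ge-2\epsilon$. By Lemma 3, on $\mathcal E$ the returned value is at least
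$$\frac{\hat\rho-6\epsilon}{1+5\epsilon}\ge\hat\rho-6\epsilon(1+\hat\rho).$$
The event $\mathcal E$ does not depend on $\mathcal B$ or $u$. Letting $\hat\rho$ tend to $\rho(\mathcal B)$ proves (9). □

The size of a good basis need not be known in advance. Successive runs with $n=2^j$ and $\delta=2^{-n}$ cover any given basis after effort polynomial in its number of kinks, its $\log(1/h)$, and the other parameters above.

The proof also applies to stochastic transitions if $u(s(x,a))$ is replaced by its expectation and the corresponding subproblems can be solved. The comparison is then with those feasible ridge functions that have oscillation at most $C$.

### 5.1 Bases of Arbitrary Resolution

The resolution can be dropped if transitions can be contracted toward any state at little cost.

**Assumption A5.** *There is a constant $L\ge1$ such that, for all $(x,a)\in K$, $y\in X$ and $\theta\in(0,1/2]$, some $(x',a')\in K$ satisfies*
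$$x'=(1-\theta)x+\theta y,\qquad s(x',a')=(1-\theta)s(x,a)+\theta y,$$
$$c(x',a')\le c(x,a)+L\theta,\qquad \tau(x',a')\ge\tau(x,a)-L\theta.$$

Consider generalized joint replenishment, written on the box $X=\prod_i[0,\bar X_i]$ with positive demand rates $\lambda_i$. An action consists of a delivery $d\ge0$ and a waiting time $t\ge0$ such that
$$\sum_id_i\le\bar A,\qquad x+d\le\bar X,\qquad x+d-\lambda t\ge0.$$
The next state is $x+d-\lambda t$. The setup cost is a monotone function of the support of $d$ and is at least $1$. Holding costs are linear, with rates $\eta_i\geq 0$.

Replacing $(d,t)$ by $(1-\theta)(d,t)$ and carrying the extra stock $\theta y$ verifies A5 with
$$L=\max\Big\{1,\ \bar t,\ \bar t\sum_i\eta_i\bar X_i\Big\},\qquad \bar t=\min_i\bar X_i/\lambda_i.$$
Assumption A3 also holds. Boundedly many small deliveries let all items run out together, and boundedly many more then produce any prescribed stock.

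**Theorem 4.** There is an absolute constant $\kappa_1$ such that, if A5 holds and
$$\delta\le\left(\frac{\epsilon}{\kappa_1CLqn(1+\rho^*)}\right)^{11},$$
then the conclusion of Theorem 3 holds for all ridge bases with at most $n$ kinks, whatever their resolution.

*Proof.* Let $(\hat\rho,u)$ be feasible, with $\hat\rho\ge0$ and $u$ as in (2). Put $\theta=\epsilon/(2L(1+\rho^*))$, and let $Y$ be uniform on $X$. For a continuous function $F$, write
$$F^\theta(x)=\mathbb E\,F((1-\theta)x+\theta Y).$$
Applying feasibility to the pairs in A5 and averaging over $y$ gives $\pi_{\hat\rho,u^\theta}\ge-\epsilon$.

Let $v\in\Lambda\mathcal A_S$ be given by Theorem 1. Composition with an affine map from $X$ into $X$ preserves atoms, so $v^\theta\in\Lambda\mathcal A_S$.

For fixed $x$, the affine function $y\mapsto f_j((1-\theta)x+\theta y)$ has oscillation $\theta$. By Claim 1(a) in Appendix A, the functions $u$ and $v$ differ at $(1-\theta)x+\theta Y$ with probability at most $4qn\delta/\theta<1$. In particular they agree somewhere, so $\|u-v\|_\infty\le C+\Lambda\le2\Lambda$. Using $\log t\le\sqrt t$, we obtain for sufficiently large $\kappa_1$
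$$\|u^\theta-v^\theta\|_\infty\le\frac{8qn\Lambda\delta}{\theta}\le\frac{\kappa Cq^{5/2}n^{11/2}\delta^{1/2}}{\theta}\le\frac\epsilon2.$$

Thus $\pi_{\hat\rho,v^\theta}\ge-2\epsilon$. Lemma 1 now gives (7), and Lemma 3 completes the proof. □

### 5.2 Control Policies

To obtain a policy, we also append pairs that arise at the states the policy visits. Learning on visited states in this way is related to the method of Ross *et al.* (2011).

**Assumption A6.** *There are an optimal solution $(\rho^*,u^*)$ to (D), a known state $x^\circ$, and a known number $H$ with the following property. From every state there is a nonempty path to $x^\circ$, with at most $H$ transitions and duration at most $H$, along which $\pi_{\rho^*,u^*}=0$.*

> 1: Run Algorithm 1. Let $\rho$ be the larger of its value and $0$, and put $\beta=11H\epsilon(1+\rho)$.
> 2: Start a new empty list and generate $v$. Let $x$ be the initial state.
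> 3: **loop**
> 4: &emsp; **if** some $(x',a')\in K$ has $\pi_{\rho,v}(x',a')<-5\epsilon$ **then** append $(x',s(x',a'))$ and generate a new $v$;
> 5: &emsp; **else if** $\min_{a\in A(x)}\pi_{\rho,v}(x,a)>\beta$ **then** append $(x^\circ,x)$ and generate a new $v$;
> 6: &emsp; **else** apply an action $a$ minimizing $\pi_{\rho,v}(x,\cdot)$ and set $x=s(x,a)$.
> 7: **end loop**
>
> Algorithm 2: The control algorithm

The algorithm aborts if its list reaches length $T$. The separation problem in step 4 needs to be solved only when $v$ changes.

**Theorem 5.** Assume A6 and $22H\epsilon(1+\rho^*)\le1$. Suppose that $\|u-u^*\|_\infty\le\epsilon$ for some ridge function $u$ with at most $n$ kinks and resolution at least $\delta$. Run Algorithm 2 from any initial state with the parameters (8). With probability at least $1-2p$, its loop changes $v$ fewer than $T$ times over the infinite horizon, and its long-run average cost is at most
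$$\rho^*+22H\epsilon(1+\rho^*)^2.$$

*Proof.* We work on the events $\mathcal E$ of the two lists. By (1), $\operatorname{osc}u\le C+2\epsilon\le3C$. Theorem 1 and Lemma 1 give $\bar u\in\mathcal V$ within $2\epsilon$ of $u^*$, up to a constant. Thus (7) holds with $\hat\rho=\rho^*$, and Lemma 3 gives
$$0\le\rho^*-\rho\le6\epsilon(1+\rho).$$

We show that every appended pair satisfies $\Delta_t\bar u-\Delta_tv_t>\epsilon$. For step 4 this follows as in Lemma 3.

In step 5, sum $\pi_{\rho,v}$ along the path from $x$ to $x^\circ$ given by A6. The first term exceeds $\beta$, and every other term is at least $-5\epsilon$. Since $\pi_{\rho^*,u^*}$ vanishes on the path,
$$\beta-5\epsilon(H-1)<[u^*(x)-u^*(x^\circ)]-[v(x)-v(x^\circ)]+(\rho^*-\rho)H.$$
By the choice of $\beta$, the difference of the two brackets exceeds $5\epsilon$. Replacing $u^*$ by $\bar u$ loses at most $4\epsilon$, which proves the assertion.

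By (6), the list never reaches length $T$. Every applied action has $\pi_{\rho,v}\le\beta\le\beta(c+\tau)$. The increments of $v$ telescope while $v$ is unchanged, and $\operatorname{osc}v\le\Lambda$. Summing over any initial sequence of applied actions gives
$$(1-\beta)\sum c\le(\rho+\beta)\sum\tau+T\Lambda.$$
Since $c+\tau\ge1$ and $\beta\le1/2$, the elapsed time tends to infinity. The average cost is therefore at most
$$\frac{\rho+\beta}{1-\beta}\le\rho+2\beta(1+\rho)\le\rho^*+22H\epsilon(1+\rho^*)^2.\qquad\square$$

### 5.3 Dependence on the Accuracy

For a known basis, cutting plane methods depend logarithmically on the accuracy. This is impossible when the basis must be discovered.

**Proposition 2.** For $0<\epsilon\le1/8$ there is a family of models with $q=1$, $C=2$ and $\rho^*=1$, each with a single ramp of resolution at least $\epsilon$ as an optimal dual function, such that the following holds. Consider an algorithm that learns the costs only through separation problems, with adversarial tie-breaking. If on each model it returns a feasible solution of value at least $1-\epsilon$ with probability at least $1/2$, then it needs $\Omega(1/\epsilon)$ separation problems.

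*Proof.* Let $J=\lfloor1/(2\epsilon)\rfloor$ and $X=[0,1]$. Every move between two states is allowed and takes unit time. In a reference model, the move from $1$ to $0$ costs $0$, the moves $e_j$ from $(j-1)/J$ to $j/J$ cost $1$ for $j\in[J]$, and all other moves cost $2$. Model $i$ differs only in that $e_i$ costs $2$.

In model $i$, the ramp that falls from $1$ to $0$ along $e_i$ is feasible with $\rho=1$. The cycle through the grid has average cost $1$, so this solution is optimal.

A feasible function of value at least $1-\epsilon$ in model $i$ satisfies $u(0)-u(1)\ge1-\epsilon$ and falls by at most $\epsilon$ along each $e_j$ with $j\ne i$. It therefore falls by at least $1-J\epsilon>\epsilon$ along $e_i$. Hence an output is correct for at most one $i$.

Let separation in model $i$ return the minimizer of the reference model whenever that minimizer is not $e_i$. This is a valid answer, because only the cost of $e_i$ has increased. For fixed random bits, an algorithm making at most $k$ calls then behaves as on the reference model for all but $k$ values of $i$. Its average success probability is at most $(k+1)/J$. □

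## A Proof of Theorem 1

We group nearly coincident kinks at each scale and bound the total contribution of each group. We then smooth each group at its scale and sum the differences between consecutive scales. Let $M=\operatorname{osc}u$. We may assume that $M>0$.

**Claim 1.** Let $Z$ be a compact convex set of dimension at most $q$.

(a) If $g$ is affine, $\theta>0$, and $Y$ is uniform on $Z$, then $\Pr(|g(Y)|<\theta\max_Z|g|)\le2q\theta$.

(b) For affine functions $P,g_1,\dots,g_k$ there is a $z\in Z$ such that
$$|P(z)|\ge\tfrac12\max_Z|P|,\qquad |g_i(z)|\ge\frac{\max_Z|g_i|}{28qk}\quad\text{for all }i\in[k].$$

*Proof.* For (a), we may assume that $\theta<1$ and $\max_Z|g|=g(y)=1$. The homothety with center $y$ and ratio $\lambda=(1-\theta)/(1+\theta)$ maps $Z\cap\{g\ge-\theta\}$ into $Z\cap\{g\ge\theta\}$. Hence the probability is at most $1-\lambda^q\le2q\theta$.

For (b), let $z^*$ maximize $|P|$ and put $Z^*=\frac34z^*+\frac14Z$. On $Z^*$ we have $|P|\ge\frac12\max_Z|P|$. Every point of $Z$ equals $4z-3z^*$ for some $z\in Z^*$, so $\max_Z|g_i|\le7\max_{Z^*}|g_i|$. Apply (a) on $Z^*$ with $\theta=1/(4qk)$ and take a union bound. □

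Let $\mathcal F=\{\pm f_j:j\in[n]\}$. After splitting the weights, we can write
$$u=\ell+\sum_{f\in\mathcal F}w_f|f|,\qquad w_f=w_{-f}.$$
Each $f\in\mathcal F$ satisfies $1/2\le\max_X|f|\le1$.

Put $\eta=1/(100n)$. At *scale* $\sigma\in(0,1]$, call $f,g\in\mathcal F$ adjacent if
$$|f-g|\le\eta\,(\sigma+\min\{|f|,|g|\})\quad\text{on }X.$$
The connected components of this graph are the *clusters*. They merge as $\sigma$ increases, and if $E$ is a cluster then so is $-E$. A cluster is *active* if each of its members takes both values $\sigma$ and $-\sigma$ on $X$. Define the affine function
$$P_E=\sum_{f\in E}w_ff.$$

**Claim 2.** Let $E$ be a cluster at scale $\sigma$ and let $f\in E$. Then
$$|f-g|\le(\sigma+|f|)/40\ \text{ on }X\qquad\text{for every }g\in E. \tag{10}$$
In particular, $E\ne-E$. Moreover,
$$\max_X\frac{|f-\lambda g|}{\sigma+|f|}\ge\frac\eta{20}\qquad\text{for every }g\in\mathcal F\setminus(E\cup-E)\text{ and }\lambda\in\mathbb R. \tag{11}$$

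*Proof.* Along an edge, $\sigma+|f|$ grows pointwise by a factor of at most $1+\eta$. Summing along a path of fewer than $2n$ edges gives (10), since $(1+\eta)^{2n}-1<1/40$.

Suppose that the maximum in (11) is $\zeta<\eta/20$. Replacing $g$ by $-g$ if necessary, assume that $\lambda\ge0$. We have $\|f-\lambda g\|_\infty\le2\zeta$, so comparing oscillations gives $|1-\lambda|\le4\zeta\le1/2$. From $\lambda(g-f)=(\lambda g-f)+(1-\lambda)f$ we get
$$|g-f|\le10\zeta(\sigma+|f|)\le\tfrac\eta2(\sigma+|f|).$$
This also gives $\sigma+|g|\ge(\sigma+|f|)/2$. Hence $f$ and $g$ are adjacent, a contradiction. □

The next claim bounds the combined weight of a cluster, although its individual weights may be very large.

**Claim 3.** If $E$ is active at scale $\sigma$ and $f_0\in E$, then
$$|P_E|\le\Gamma_E\,(1+|f_0|/\sigma)\ \text{ on }X,\qquad\text{where }\Gamma_E=\kappa Mqn^2|E|^2.$$

*Proof.* Choose $p^\pm\in X$ with $f_0(p^\pm)=\pm\sigma$. Put
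$$p^0=\tfrac12(p^++p^-),\qquad e=\tfrac14(p^+-p^-),\qquad Z_0=X\cap\{f_0=0\},\qquad Z=\tfrac12(Z_0+p^0).$$
By convexity, the cylinder $W=\{z+te:z\in Z,\ |t|\le1\}$ lies in $X$. On it, $f_0(z+te)=t\sigma/2$.

We first show that every affine $g$ satisfies
$$|g|\le6\,(\max_W|g|)\,(1+|f_0|/\sigma)\quad\text{on }X. \tag{12}$$
The points $p^\pm$ and the points of $Z_0$ have the form $2x'-p^0$ with $x',p^0\in W$. At these points $|g|\le3\max_W|g|$. If $x\in X$ and $f_0(x)=\lambda\sigma\ge0$, then $z_0=(x+\lambda p^-)/(1+\lambda)$ lies in $Z_0$, and $x=(1+\lambda)z_0-\lambda p^-$. This gives (12) at $x$. The case $f_0(x)<0$ is symmetric.

For an affine $g$, let $g_e$ be its slope in direction $e$. If $g_e\ne0$, write
$$g(z+te)=g_e\,(t-b_g(z)),$$
where $b_g$ is affine on $Z$. For $f\in E$, inequality (10) gives $|f-f_0|\le3\sigma/80$ on $W$. Therefore
$$\sigma/3\le f_e\le\sigma,\qquad |b_f|\le1/2\ \text{ on }Z.$$

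Let $f\in E$ and $g\in\mathcal F\setminus(E\cup-E)$, with $g_e\ne0$. For $\lambda=f_e/g_e$ we have $f-\lambda g=f_e(b_g-b_f)$ on $W$. By (10) and (11), some point of $X$ satisfies $|f-\lambda g|\ge\eta(\sigma+|f_0|)/21$. Hence (12) yields
$$\max_Z|b_f-b_g|\ge\eta/126.$$

There are at most $2n|E|$ such pairs. By Claim 1(b), we can fix $z\in Z$ such that $|P_E(z)|\ge\frac12\max_Z|P_E|$ and, for all these pairs,
$$|b_f(z)-b_g(z)|\ge\gamma:=\frac{\eta}{126\cdot56\,qn|E|}.$$

Let $U(t)=u(z+te)-u(z)$, so that $|U|\le M$ on $[-1,1]$. On $(-1,1)$, its distributional second derivative is
$$U''=\sum_{g\in\mathcal F:\,g_e\ne0}2w_g|g_e|\,\delta_{b_g(z)},$$
where $\delta_b$ is the unit mass at $b$. Define
$$\chi(t)=\Big(1-\frac1\gamma\min_{f\in E}|t-b_f(z)|\Big)^+.$$
This function is supported in $(-1,1)$. It equals $1$ at the breakpoints belonging to $E\cup-E$ and $0$ at all other breakpoints. Consequently
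$$\int\chi\,U''=4(P_E)_e,\qquad \int t\chi\,U''=-4P_E(z).$$

The graph of $\chi$ has at most $|E|$ peaks, and its slopes are $0$ and $\pm1/\gamma$. Thus $\chi''$ has total variation at most $4|E|/\gamma$. Since $\|\chi'\|_1\le2|E|$ and $\gamma\le1/4$, the measure $(t\chi)''=t\chi''+2\chi'$ has total variation at most $5|E|/\gamma$. Integrating by parts twice gives
$$|(P_E)_e|\le M|E|/\gamma,\qquad |P_E(z)|\le2M|E|/\gamma.$$
Hence $\max_W|P_E|\le5M|E|/\gamma$, and (12) proves the claim. □

Fix an odd $C^\infty$ function $\varphi$ with $\varphi(t)=1$ for $t\ge1$.

**Claim 4.** Let $F,P_1,P_2$ be affine, with $|F|\le S'$ and $|P_1|,|P_2|\le1+|F|$ on $X$, where $S'\ge1$. Then $P_1P_2\,\varphi'(F)\in\kappa\mathcal A_{3S'}$.

*Proof.* By polarization it suffices to treat $P^2\varphi'(F)$ with $|P|\le1+|F|$. Fix a smooth compactly supported function $\psi$ equal to $1$ on $[-2,2]$, and let
$$\Psi(t_1,t_2)=t_1^2\psi(t_1)\varphi'(t_2).$$
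Since $|P|\le2$ wherever $\varphi'(F)\ne0$, we have $P^2\varphi'(F)=\Psi(P,F)$ on $X$.

The function $\Psi$ is fixed, smooth and compactly supported. Fourier inversion in polar coordinates gives
$$\Psi(t_1,t_2)=\int_0^\pi G_\theta(t_1\cos\theta+t_2\sin\theta)\,d\theta,$$
with the real functions
$$G_\theta(t)=\frac1{4\pi^2}\int_{\mathbb R}|\lambda|\,\widehat\Psi(\lambda\cos\theta,\lambda\sin\theta)\,e^{i\lambda t}\,d\lambda.$$
The function $\lambda|\lambda|\widehat\Psi(\lambda\cos\theta,\lambda\sin\theta)$ and its first two weak derivatives are integrable, uniformly in $\theta$. Hence $|G_\theta'(t)|\le\kappa/(1+t^2)$. Also $|P\cos\theta+F\sin\theta|\le3S'$ on $X$. Thus $\Psi(P,F)$ is an absolute constant times an average of $3S'$-atoms. □

Choose a representative $f_E$ of every cluster at every scale, and define
$$u_\sigma=\sum_{E\text{ active at scale }\sigma}P_E\,\varphi(f_E/\sigma).$$
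No cluster is active at scale $1$, so $u_1=0$.

**Claim 5.** For $\sigma\le1/2$, the difference $u_\sigma-u_{2\sigma}$ is the sum of an affine function and an element of $\kappa Mqn^4\mathcal A_{15/\sigma}$.

*Proof.* Let $E$ be active at scale $\sigma$, and let $E'$ be the cluster at scale $2\sigma$ that contains it. Put $F_0=f_E/\sigma$, and define $F_1$ as follows.

*Case 1) $E'$ is active.* Let $F_1=f_{E'}/(2\sigma)$. By (10) at scale $2\sigma$,
$$|F_1-F_0/2|\le(2+|F_0|)/80.$$

*Case 2) $E'$ is not active.* Some $g\in E'$ satisfies either $g<2\sigma$ on $X$ or $g>-2\sigma$ on $X$. In the first situation (10) gives $F_0\le3$, and we let $F_1=F_0-4$. In the second it gives $F_0\ge-3$, and we let $F_1=F_0+4$. In both situations $\varphi(F_1)$ is constant on $X$.

An active cluster $E'$ at scale $2\sigma$ is a disjoint union of active clusters $E$ at scale $\sigma$, and $P_{E'}$ is the sum of their $P_E$. Therefore, up to an affine function,
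$$u_\sigma-u_{2\sigma}=\sum_{E\text{ active at scale }\sigma}P_E\,[\varphi(F_0)-\varphi(F_1)],$$
where $F_0$ and $F_1$ depend on $E$.

Let $F_t=(1-t)F_0+tF_1$ for $0\le t\le1$. In both cases,
$$1+|F_0|\le5(1+|F_t|),\qquad |F_1-F_0|\le4(1+|F_0|),\qquad |F_t|\le5/\sigma.$$
Claims 3 and 4 now show that
$$P_E\,[\varphi(F_0)-\varphi(F_1)]=\int_0^1P_E\,(F_0-F_1)\,\varphi'(F_t)\,dt\in\kappa\Gamma_E\,\mathcal A_{15/\sigma}.$$
Since $\sum_E|E|^2\le4n^2$, the claim follows. □

We can now finish the proof. Let $\sigma$ be the largest power of $1/2$ not exceeding $\delta/(112qn)$, and put
$$X_\sigma=\{x\in X:|f(x)|\ge2\sigma\text{ for all }f\in\mathcal F\}.$$
This set contains every $x\in X$ with $\min_j|f_j(x)|\ge\delta$.

On $X_\sigma$, inequality (10) shows that all members of a cluster have the same sign. Thus, for an active cluster,
$$P_E\,\varphi(f_E/\sigma)=\sum_{f\in E}w_f|f|\quad\text{on }X_\sigma.$$
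An inactive cluster has a member that is below $\sigma$ throughout $X$, or one that is above $-\sigma$ throughout $X$. By (10), all its members are then below $2\sigma$, or all are above $-2\sigma$. Each therefore has constant sign on $X_\sigma$. It follows that $u-u_\sigma$ agrees with an affine function on $X_\sigma$.

If $\delta\le h$, then Definition 1 shows that all clusters at scale $\sigma$ are active. They are also singletons. Indeed, adjacency of $f$ and $g\ne\pm f$ would give $|g|\le\eta\sigma<h$ on $X\cap\{f=0\}$, and $f$ is not adjacent to $-f$. In this case, on all of $X$,
$$u-u_\sigma=\ell+\sum_{f\in\mathcal F}\sigma w_f\,G(f/\sigma),\qquad G(t)=|t|-t\varphi(t).$$
The function $G$ is fixed, Lipschitz and compactly supported. Claim 3, evaluated at a point where $f=\sigma$, gives $\sigma|w_f|\le\kappa Mqn^2$. The last sum therefore belongs to $\kappa Mqn^3\mathcal A_{1/\sigma}$.

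Now sum Claim 5 over the scales $1/2,1/4,\dots,\sigma$. We obtain an affine function $\ell_0$ and a function
$$v_0\in\Lambda_0\mathcal A_{15/\sigma},\qquad \Lambda_0=\kappa Mqn^4\log(2qn/\delta),$$
such that $u=\ell_0+v_0$ on $X_\sigma$, and on all of $X$ if $\delta\le h$.

It remains to bound $\ell_0$. Since $\max_X|f_j|\ge1/2$ and $2\sigma\le1/(56qn)$, the point supplied by Claim 1(b) for $f_1,\dots,f_n$ always lies in $X_\sigma$. In particular, we can fix $x_0\in X_\sigma$. The function $P=\ell_0-\ell_0(x_0)$ satisfies $|P|\le M+\Lambda_0$ on $X_\sigma$, so Claim 1(b) gives $|P|\le2(M+\Lambda_0)$ on $X$.

An affine function bounded by $1$ on $X$ belongs to $2\mathcal A_1$. Hence
$$v=\ell_0+v_0\in(4M+5\Lambda_0)\,\mathcal A_{15/\sigma}.$$
Since $15/\sigma\le\kappa qn/\delta$, this proves Theorem 1. □
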